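# The Gumbel Barrier for Exponentiated Kernels in Nonparametric Density Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalised exponential (GE) kernels of Craig and Barreto-Souza raise the exponential distribution function to a power that depends on the evaluation point. We determine how far this construction can be improved when the exponential is replaced by an arbitrary absolutely continuous baseline. The baseline and the exponent may depend on the sample size in any way, but not on the data. Over the densities on the half-line with $\int f''^2\le L$, the minimax mean integrated squared error of this class is asymptotic to $\frac54(\pi^4L/9216)^{1/5}n^{-4/5}$, the value associated with the Gumbel kernel. The GE kernels do not attain it: at an exponential density, their error is at least of order $n^{-3/4}$. We construct an elementary kernel that does. The same proof gives the exact constants for Marshall–Olkin and transformed normal kernels. It uses the monotonicity of the modulus of a characteristic function, and an example shows that this condition cannot be dropped from the underlying risk inequality.

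## 1 Introduction

Let $X_1,\ldots,X_n$ be independent observations from a smooth density $f$. For the Rosenblatt–Parzen kernel density estimator (KDE) with a centred probability density $k$ as its kernel, the best asymptotic mean integrated squared error (MISE) is

$$\frac54\,c_k^{4/5}\Big(\int f''^2\Big)^{1/5}n^{-4/5},\qquad c_k=\Big(\int w^2k(w)\,dw\Big)^{1/2}\int k(w)^2\,dw.$$

The sample size needed for a given accuracy is thus proportional to $c_k$. Its smallest value is $3/(5\sqrt5)\approx0.268$ (Epanechnikov, 1969).

For data on $\mathbb R^+=(0,\infty)$, it is common to use an asymmetric KDE

$$\widehat f(x)=\frac1n\sum_{i=1}^nK_x(X_i),\qquad x>0,\tag{1}$$

where the shape of the density $K_x$ may change with $x$. Examples are the gamma (Chen, 2000), lognormal (Jin and Kawczak, 2003) and generalised gamma (Hirukawa and Sakudo, 2015) kernels. Craig and Barreto-Souza (2026) proposed the GE kernel, which has distribution function $(1-e^{-z/b})^{\alpha(x)}$ and needs no special function for its normalisation. For the version with mean $x$, called GE2, they obtained the approximate MISE

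$$\frac{\pi^4}{144}\,b^4\int_0^\infty f''(x)^2\,dx+\frac1{4nb}.\tag{2}$$

This tractability is shared by every *exponentiated kernel*

$$K_x(z)=\alpha(x)\,G(z)^{\alpha(x)-1}G'(z),\tag{3}$$

where $G$ is a baseline distribution function. Such families go back to Lehmann (1953) and include the exponentiated Weibull, Dagum and Fréchet laws. One may therefore hope to improve (2) by choosing a better baseline.

There is no pointwise obstruction to this. At any one $x$, the kernel (3) can be any density. Moreover, if $G(z)=\exp\{-(a-z)^3\}$ for $z<a$, then every power of $G$ has kernel constant about $0.277$. This is smaller than the normal value $0.282$ and the Gumbel value $0.321$, which is the one implicit in (2). A baseline depending on $n$ could try to repeat such a favourable shape at the scale of the bandwidth.

The aim of this paper is to show that no such choice lowers the asymptotic minimax risk. We prove that the minimum of (2), with $\int f''^2=L$, is asymptotically the minimax MISE of the whole class (3) over $\{f:\int f''^2\le L\}$. Here $G$ and $\alpha$ are non-random, $G$ is only absolutely continuous, and $\alpha$ is only measurable. The lower bound uses only smooth densities vanishing near zero, so it is not a boundary effect. The boundary does prevent the GE kernels from attaining it, and we give an elementary replacement that attains it.

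The closest earlier work is that of Hoffmann and Jones (2015). Building on Terrell and Scott (1992), they approximate several asymmetric KDEs by *shifted balloon estimators*, which have a fixed kernel with a local bandwidth and a local shift. Their risk formula appears in Theorem 2.3 as a lower bound for kernels that need not have any limiting shape. Bertin and Klutchnikoff (2011) and Ouimet (2026) study minimax rates for the beta and gamma kernels. We are not aware of an earlier sharp bound over all baselines. Our estimators differ from transformation KDEs (Wand, Marron and Ruppert, 1991), whose kernels integrate to one in $x$ rather than in $z$.

Section 2 proves the risk inequality. Section 3 treats the GE kernels, constructs the optimal estimator and derives the minimax constant. Section 4 shows that the inequality is sharp and that its Fourier condition cannot be dropped. Section 5 concludes.

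## 2 Exponentiated kernels

Let $W$ have density $k$, distribution function $F$ and characteristic function $\varphi$. We use two conditions.

* **(K1)** The density $k$ is positive, continuous and bounded on $\mathbb R$, $\mathbb EW=0$, and $\mathbb Ee^{a|W|}<\infty$ for some $a>0$.
* **(K2)** The function $|\varphi|$ is nonincreasing on $[0,\infty)$.

Write $\sigma^2=\mathbb EW^2$ and $\rho=\int k^2$, so that $c_k=\sigma\rho$.

Let $G$ be an absolutely continuous distribution function on $\mathbb R$, and let $s:\mathbb R^+\to\mathbb R$ be measurable. Put $T=F^{-1}\circ G$ and $Q=G^{-1}\circ F$. The variable

$$Z_x=Q(s(x)+W)$$

has distribution function $F(T(z)-s(x))$. Since $k>0$, its law is equivalent to $G$, and so it has a density $K_x$. We call the resulting estimator (1) a *$k$-generated KDE*.

For the centred Gumbel law $F(w)=\exp(-e^{-w-\gamma})$, where $\gamma$ is Euler's constant, we have $F(T-s)=G^\alpha$ with $\alpha=e^s$. Hence the Gumbel-generated kernels are exactly the kernels (3). Table 1 also lists the family of Marshall and Olkin (1997) and the transformed normal family, which contains the lognormal kernel.

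| $k$ | Distribution function of $K_x$ | $\lvert\varphi(\omega)\rvert$ | $c_k$ |
|---|---|---|---|
| Gumbel | $G^\alpha$ | $(\pi\omega/\sinh\pi\omega)^{1/2}$ | $\pi/(4\sqrt6)\approx0.321$ |
| Logistic | $G/\{G+\alpha(1-G)\}$ | $\pi\omega/\sinh\pi\omega$ | $\pi/(6\sqrt3)\approx0.302$ |
| Normal | $\Phi(\Phi^{-1}(G)-\log\alpha)$ | $e^{-\omega^2/2}$ | $1/(2\sqrt\pi)\approx0.282$ |

*Table 1: Three generators satisfying (K1) and (K2).*

Target densities are extended by zero outside $\mathbb R^+$, and $\mathrm{MISE}(\widehat f;f)=\mathbb E\int_0^\infty(\widehat f-f)^2$. We write $\mathcal D$ for the set of infinitely differentiable densities with compact support in $\mathbb R^+$.

We first show that a monotone transformation cannot improve, on average, the balance between the width and the roughness of a kernel. For any nondecreasing $Q:\mathbb R\to\mathbb R$, let $M(s)$ and $S(s)$ be the mean and standard deviation of $Q(s+W)$. Let $R(s)$ be the integral of its squared density, with $R(s)=\infty$ if it has no density. Put $H=R+S$.

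**Lemma 2.1.** *Assume (K1) and (K2). For every $\varepsilon>0$ there is a constant $C$, depending only on $k$ and $\varepsilon$, with the following property. If $s_0<s_1$, $1\le B<\infty$ and $H(s_0),H(s_1)\le B$, then*

$$\int_{s_0}^{s_1}H\,dM\ge(2\sqrt{c_k}-\varepsilon)\{M(s_1)-M(s_0)\}-CB^2.$$

*Proof.* Let $\nu=dQ$, and let $q$ be the almost everywhere derivative of $Q$, so that $\nu(du)\ge q(u)\,du$. By monotonicity, $M$ and $S$ are finite on $[s_0,s_1]$.

Since $Q(s_0+W)$ has a density and $k>0$, the function $Q$ is strictly increasing, and preimages of null sets under $Q$ are null. The distribution function of $Q(s+W)$ equals $F(u-s)$ at $Q(u)$. Differentiating this identity shows that, for almost every $u$, we have $q(u)>0$ and the density at $Q(u)$ is $k(u-s)/q(u)$. By Tonelli's theorem, $M$ is absolutely continuous on $[s_0,s_1]$, and

$$R(s)=\int\frac{k(u-s)^2}{q(u)}\,du,\qquad M'(s)=\int k(u-s)\,\nu(du)>0.\tag{4}$$

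Fix $t\ge1$ and put $\ell=s_1-s_0$. Below, $C$ depends only on $k$ and $t$. Both $\mathbb P(W>t)$ and $\mathbb P(W<-t)$ are positive, so Chebyshev's inequality gives

$$|Q(u)-M(s_i)|\le CB\qquad\text{for }|u-s_i|\le t,\quad i=0,1.\tag{5}$$

From (4) and (5),

$$\int_{s_i-t}^{s_i+t}|\log q|\le\int_{s_i-t}^{s_i+t}\Big(q+\frac1q\Big)\le CB,\qquad A:=\nu([s_0,s_1])\ge M(s_1)-M(s_0)-CB.\tag{6}$$

We begin with the roughness. We may assume that $\int_{s_0}^{s_1}R\,dM<\infty$. Then $R$ is finite almost everywhere on $[s_0,s_1]$ and at both endpoints, so $\log q$ is integrable on $[s_0-t,s_1+t]$. For $|w|,|w'|\le t$, the inequality $r\ge1+\log r$ and (6) give

$$\int_{s_0}^{s_1}\frac{q(s+w)}{q(s+w')}\,ds\ge\ell+\int_{s_1+w'}^{s_1+w}\log q-\int_{s_0+w'}^{s_0+w}\log q\ge\ell-CB.$$

Multiplying by $k(w)k(w')^2$ and integrating, we obtain from (4) that

$$\int_{s_0}^{s_1}R\,dM\ge\rho_t\ell-CB,\qquad\rho_t=\int_{-t}^tk\int_{-t}^tk^2.\tag{7}$$

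We next consider the width. Let $\tau(w)=\sigma^{-2}\mathbb E[W\mathbf 1\{W>w\}]$ be the zero-bias density of $W$ (Goldstein and Reinert, 1997). It increases on $(-\infty,0]$, decreases on $[0,\infty)$, and has Fourier transform $-\varphi'(\omega)/(\sigma^2\omega)$. As in the variance bounds of Cacoullos (1982), the Cauchy–Schwarz inequality and Tonelli's theorem give

$$S(s)\ge\sigma^{-1}\mathbb E[WQ(s+W)]=\sigma\int\tau(u-s)\,\nu(du).\tag{8}$$

Let $\nu_0$ be the restriction of $\nu$ to $[s_0,s_1]$, and put

$$p_1(s)=\sigma\int\tau(u-s)\,\nu_0(du),\qquad p_2(s)=\int k(u-s)\,\nu_0(du).$$

Then $SM'\ge p_1p_2$ almost everywhere on $[s_0,s_1]$. For $s>s_1$, the monotonicity of $\tau$ and (8) give $p_1(s)\le p_1(s_1)\le B$. By (5),

$$\int_{s_1}^\infty p_2=\int\mathbb P(s_1+W\le u)\,\nu_0(du)\le\mathbb E|Q(s_1+t)-Q(s_1+W)|\le CB.$$

The same bounds hold to the left of $s_0$. Therefore

$$\int_{s_0}^{s_1}S\,dM\ge\int_{\mathbb R}p_1p_2-CB^2=\sigma\,\mathcal E(\nu_0,\nu_0)-CB^2.\tag{9}$$

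Here $\mathcal E(\nu_1,\nu_2)=\iint\kappa(u-u')\,\nu_1(du)\nu_2(du')$, and $\kappa$ is the even part of $w\mapsto\int\tau(w+r)k(r)\,dr$.

The function $\kappa$ is a bounded continuous probability density. Its Fourier transform is

$$-\frac{\operatorname{Re}\{\varphi'(\omega)\overline{\varphi(\omega)}\}}{\sigma^2\omega}=-\frac1{2\sigma^2\omega}\frac d{d\omega}|\varphi(\omega)|^2,$$

which is nonnegative by (K2). Thus $\mathcal E$ is positive semidefinite. Let $\nu_1$ be Lebesgue measure on $[s_0-t,s_1+t]$, and put $\kappa_t=\int_{-t}^t\kappa$. Then

$$\mathcal E(\nu_0,\nu_0)\ge\frac{\mathcal E(\nu_0,\nu_1)^2}{\mathcal E(\nu_1,\nu_1)}\ge\frac{\kappa_t^2A^2}{\ell+2t}.$$

Combining this with (7) and (9),

$$\int_{s_0}^{s_1}H\,dM\ge\rho_t(\ell+2t)+\frac{\sigma\kappa_t^2A^2}{\ell+2t}-CB^2\ge2\kappa_t\sqrt{\sigma\rho_t}\,A-CB^2.$$

Since $\kappa_t\sqrt{\sigma\rho_t}\to\sqrt{c_k}$ as $t\to\infty$, the result follows from (6). ∎

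Lemma 2.1 integrates with respect to the mean of the kernel. An estimator need not have mean exactly $x$, and a discontinuous $s(x)$ could skip the unfavourable members of the family. The next lemma shows that this gains nothing. Its proof is a blow-up argument, of the kind used for lower semicontinuity in the calculus of variations (Fonseca and Müller, 1992).

**Lemma 2.2.** *Assume (K1) and (K2), and consider any sequence of $k$-generated kernels. Let $I,I'\subset\mathbb R^+$ be compact intervals, with $I$ in the interior of $I'$. Let $Y_{n,x}$ be the point of $I'$ nearest to $Z_{n,x}$, let $S_n(x)$ be its standard deviation, and put $R_n(x)=\int_{I'}K_{n,x}^2$. If $h=h_n\to0$ and $\int_I|\mathbb EY_{n,x}-x|\,dx=o(h)$, then*

$$\liminf_{n\to\infty}\int_I\{hR_n(x)+S_n(x)/h\}\,dx\ge2\sqrt{c_k}\,|I|.$$

*Proof.* Suppose that the integral is at most $\theta|I|$ along a subsequence, with $\theta<\infty$. We show that $\theta\ge2\sqrt{c_k}$.

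Fix $N>0$, and choose $\lambda_n\to\infty$ with $\lambda_n\int_I|\mathbb EY_{n,x}-x|\,dx=o(h)$. The interval $I$ contains $\lfloor|I|/(Nh)\rfloor$ nonoverlapping intervals of length $Nh$. On one of them, say $[a_n,a_n+Nh]$, the average of $hR_n+S_n/h+\lambda_n|\mathbb EY_{n,x}-x|/h$ is at most $\theta+o(1)$.

For $0<y<N$, put

$$U_{n,y}=(Y_{n,a_n+hy}-a_n)/h,\qquad g_n(y)=(hR_n+S_n/h)(a_n+hy).$$

We can write $U_{n,y}=\widetilde Q_n(\widetilde s_n(y)+W)$ with $\widetilde Q_n$ nondecreasing. Also $\int_0^Ng_n\le\theta N+o(1)$ and, along a further subsequence, $\mathbb EU_{n,y}\to y$ for almost every $y$.

By Fatou's lemma, there is such a point $y_*$ at which $g_n(y_*)$ is bounded along a further subsequence. Translate the argument of $\widetilde Q_n$ so that $\widetilde s_n(y_*)=0$. As in (5), the functions $\widetilde Q_n$ are locally uniformly bounded. By Helly's theorem, we may assume that they converge pointwise to a nondecreasing $Q:\mathbb R\to\mathbb R$.

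Along this last subsequence put $g=\liminf g_n$, so that $\int_0^Ng\le\theta N$. Let $D$ be the set, of full measure in $(0,N)$, on which $g(y)<\infty$ and $\mathbb EU_{n,y}\to y$. From now on $M,S,R,H$ refer to the limit $Q$.

Suppose that, along some subsequence, $\mathbb EU_{n,y}\to y$, $g_n(y)$ is bounded and $\widetilde s_n(y)\to s\in\mathbb R$. Then $U_{n,y}\to Q(s+W)$ almost surely. The second moments are bounded, so $M(s)=y$. On any fixed bounded interval, $U_{n,y}$ eventually has a density whose squared $L^2$ norm is at most $hR_n(a_n+hy)$. Fatou's lemma and weak lower semicontinuity of the $L^2$ norm then give $H(s)\le\liminf g_n(y)$ along that subsequence. In particular, the choice $y=y_*$ shows that $R(0)<\infty$, so $Q$ is strictly increasing.

Let $J=(0,N)\cap(Q(-\infty),Q(\infty))$, an open interval containing $y_*$. For $y\in D\cap J$, take a subsequence on which $g_n(y)\to g(y)$. On it, $\widetilde s_n(y)$ is bounded. Indeed, if it tended to $+\infty$ along a further subsequence, uniform integrability would give $y\ge Q(u)$ for every $u$; the case $-\infty$ is symmetric. Thus there is a point $s(y)$ with

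$$M(s(y))=y,\qquad H(s(y))\le g(y).$$

For $y_0<y_1$ in $D\cap J$, a change of variables now yields

$$\int_{s(y_0)}^{s(y_1)}H\,dM\le\int_{y_0}^{y_1}g\le\theta N.\tag{10}$$

By (4) and the Cauchy–Schwarz inequality, $RM'\ge(\int k^{3/2})^2$. Hence (10) shows that $s(y)$ is bounded on $D\cap J$. As $Q$ is strictly increasing, $y=M(s(y))$ stays away from $Q(-\infty)$ and $Q(\infty)$. This forces $J=(0,N)$.

Finally, fix $0<\delta<1/2$ and put $B=1+\theta/\delta$. There are points $y_0<\delta N$ and $y_1>(1-\delta)N$ in $D$ with $g(y_0),g(y_1)\le B$. For small $\varepsilon$, Lemma 2.1 and (10) give

$$\theta N\ge(2\sqrt{c_k}-\varepsilon)(1-2\delta)N-CB^2,$$

where $C$ and $B$ do not depend on $N$. Let $N\to\infty$, and then $\varepsilon,\delta\to0$. ∎

We can now bound the risk. For functions $\mu$ and $v>0$ on $\mathbb R^+$, define

$$\mathcal A_{\mu,v}(f)=\int_0^\infty\Big(\mu f'+\frac12vf''\Big)^2+c_k\int_0^\infty\frac f{\sqrt v}.$$

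This is the usual asymptotic expression for $n^{4/5}\,\mathrm{MISE}$ when the fixed kernel $k$ is given mean $x+n^{-2/5}\mu(x)$ and variance $n^{-2/5}v(x)$ (Hoffmann and Jones, 2015).

**Theorem 2.3.** *Assume (K1) and (K2). Let $\widehat f_n$ be $k$-generated KDEs with non-random $G_n$ and $s_n$, defined for infinitely many $n$. Suppose that $\mathrm{MISE}(\widehat f_n;f)=O(n^{-4/5})$ for each $f\in\mathcal D$. Then there are a subsequence and functions $\mu,v\in L^2_{\rm loc}(\mathbb R^+)$, with $v>0$ almost everywhere, such that along this subsequence*

$$\liminf n^{4/5}\,\mathrm{MISE}(\widehat f_n;f)\ge\mathcal A_{\mu,v}(f)\tag{11}$$

*simultaneously for all bounded densities $f\in C^2(\mathbb R^+)$.*

*Proof.* Put $h=n^{-1/5}$ and $P_ng(x)=\mathbb Eg(Z_x)$, suppressing $n$ in $Z_x$. Every $g\in C_c^\infty(\mathbb R^+)$ is a linear combination of two members of $\mathcal D$, so $\|P_ng-g\|_2=O(h^2)$.

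Let $I\subset\mathbb R^+$ be a compact interval. Take $\chi\in C_c^\infty(\mathbb R^+)$ with $0\le\chi\le1$ and $\chi=1$ near $I$, and put $m_j(x)=\mathbb E[\chi(Z_x)(Z_x-x)^j]$. The choices $g(z)=z^j\chi(z)$, $j=0,1,2$, show that $1-m_0$, $m_1$ and $m_2$ are $O(h^2)$ in $L^2(I)$. Since $\mathbb P(|Z_x-x|>r)\le1-m_0+m_2/r^2$, we have

$$\big\|\mathbb P(|Z_x-x|>r)\big\|_{L^2(I)}\le Ch^2(1+r^{-2}),\qquad r>0.\tag{12}$$

*Tails.* We first prove that

$$\int_I\mathbb P(|Z_x-x|>\delta)\,dx=o(h^2)\qquad\text{for every }\delta>0.\tag{13}$$

By (12), $G_n$ eventually gives positive mass to any fixed open subinterval of $\mathbb R^+$. Thus $T_n$ is eventually finite on any compact subset of $\mathbb R^+$.

Take $r=Ah$ in (12), with $A$ large. For large $n$, we have $\mathbb P(|Z_x-x|\le Ah)\ge1/2$ on at least half of $I=[x_0,x_1]$. At these points $T_n(x+Ah)-T_n(x-Ah)\ge1/(2\|k\|_\infty)$. Integration over $I$ gives

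$$2Ah\{T_n(x_1+Ah)-T_n(x_0-Ah)\}\ge|I|/(4\|k\|_\infty).$$

As $I$ is arbitrary, $\liminf h\{T_n(z')-T_n(z)\}>0$ whenever $0<z<z'$.

Fix a small $\delta>0$. By a finite covering, there is $c>0$ such that, for large $n$ and all $x\in I$, the function $T_n$ increases by at least $c/h$ on each of $[x-2\delta,x-\delta]$ and $[x+\delta,x+2\delta]$. By (12), $\mathbb P(|Z_x-x|\le\delta)>1/2$ outside a subset of $I$ of measure $O(h^4)$. Let $w_0$ be the median of $W$. For such $x$, the point $s_n(x)+w_0$ lies between $T_n(x-\delta)$ and $T_n(x+\delta)$. Therefore

$$\mathbb P(|Z_x-x|>2\delta)\le\mathbb P(|W-w_0|\ge c/h)=o(h^2),$$

which proves (13).

*Bias.* By (13), changing $\chi$ changes $m_1$ and $m_2$ by $o(h^2)$ in $L^1(I)$. A diagonal argument therefore gives a subsequence along which $h^{-2}m_1\to\mu$ and $h^{-2}m_2\to v\ge0$ weakly in $L^2(I)$, for every $I$ and $\chi$ as above.

Let $f\in C^2(\mathbb R^+)$ be bounded. For each $\eta>0$ there are $\delta$ and $C$ such that, for $x\in I$ and all $z$,

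$$\Big|f(z)-f(x)-\chi(z)\Big\{(z-x)f'(x)+\frac{(z-x)^2}2f''(x)\Big\}\Big|\le\eta\chi(z)(z-x)^2+C\mathbf 1\{|z-x|>\delta\}.$$

By (13), $h^{-2}(P_nf-f)\to\mu f'+vf''/2$ weakly in $L^1(I)$. Testing against bounded functions and letting $I$ increase to $\mathbb R^+$, we obtain

$$\liminf n^{4/5}\|P_nf-f\|_2^2\ge\int_0^\infty(\mu f'+vf''/2)^2.\tag{14}$$

*Variance.* Use the notation of Lemma 2.2. By (13), $\mathbb EY_{n,x}-x$ and $\mathbb E(Y_{n,x}-x)^2$ differ from $m_1$ and $m_2$ by $o(h^2)$ in $L^1(I)$. The lemma thus applies with $\lambda h$ in place of $h$, for every $\lambda>0$.

Let $v_I$ be the average of $v$ on $I$. By the Cauchy–Schwarz inequality, $\limsup\int_IS_n/h\le|I|\sqrt{v_I}$. Consequently,

$$\liminf h\int_IR_n\ge|I|\sup_{\lambda>0}\Big(\frac{2\sqrt{c_k}}\lambda-\frac{\sqrt{v_I}}{\lambda^2}\Big)=\frac{c_k|I|}{\sqrt{v_I}}.$$

Moreover, $n^{4/5}\operatorname{Var}\widehat f_n(x)\ge hR_n(x)\min_{I'}f-h\|f\|_\infty^2$. If $f>0$ on $I$, shrinking $I'$ to $I$ gives

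$$\liminf n^{4/5}\int_I\operatorname{Var}\widehat f_n\ge\frac{c_k|I|\min_If}{\sqrt{v_I}}.$$

Sum over the dyadic intervals of length $2^{-j}$ to which this applies, and let $j\to\infty$. The Lebesgue differentiation theorem and Fatou's lemma give

$$\liminf n^{4/5}\int_0^\infty\operatorname{Var}\widehat f_n\ge c_k\int_{\{f>0\}}\frac f{\sqrt v}.$$

The left side is finite for every $f\in\mathcal D$, so $v>0$ almost everywhere. Adding (14) proves (11). ∎

## 3 An exponentiated KDE with optimal MISE

For $L>0$, let $\mathcal F(L)$ consist of the densities on $\mathbb R^+$ with a locally absolutely continuous derivative and $\int_0^\infty f''^2\le L$. No condition is imposed at zero.

Formula (2) suggests that GE2 should be optimal among exponentiated kernels on this class. However, the interior expansions behind (2) cannot be integrated down to the origin.

**Proposition 3.1.** *Let $f(x)=e^{-x}$. There is $c>0$ such that the estimator with kernel (3) and $G(z)=1-e^{-z/b}$ has MISE at least $cn^{-3/4}$, for every $n$, every $b>0$ and every measurable $\alpha(\cdot)>0$. For GE2, the MISE is infinite.*

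*Proof.* Near zero, $K_x(z)^2$ has order $z^{2\alpha(x)-2}$, so the variance is infinite wherever $\alpha(x)\le1/2$. GE2 is defined by $\psi(\alpha(x)+1)+\gamma=x/b$, where $\psi$ is the digamma function. It has $\alpha(x)\le1/2$ on $(0,(2-2\log2)b]$, which proves the last assertion.

We may now assume that $\alpha>1/2$ almost everywhere. Then $Z_x$ is stochastically larger than $b\xi$, where $\xi$ has distribution function $(1-e^{-z})^{1/2}$. Hence $\mathbb Ef(Z_x)\le1-c\min(b,1)$. Since $f(x)\ge1-x$, the integrated squared bias is at least $c'\min(b,1)^3$. This settles the case $b\ge10^{-3}$.

Let $b<10^{-3}$ and $0<x<1$. If $\mathbb Ef(Z_x)<1/4$, the squared bias at $x$ exceeds $(e^{-1}-1/4)^2$. Otherwise, let $J$ be the interval of length $8b$ centred at $\mathbb EZ_x$. As $\operatorname{Var}Z_x=b^2\{\psi'(1)-\psi'(\alpha(x)+1)\}\le\pi^2b^2/6$, we have $\mathbb P(Z_x\notin J)<1/8$, and so $\int_JK_xf\ge1/8$. The Cauchy–Schwarz inequality gives $\int K_x^2f\ge1/(512b)$, whence $\operatorname{Var}\widehat f(x)\ge c''/(nb)$.

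The MISE is therefore at least a constant multiple of $b^3+\min\{1,1/(nb)\}$, which is at least $n^{-3/4}$. ∎

By rescaling, the same holds for every exponential density, and $\mathcal F(L)$ always contains one. To attain the lower bound, we change the baseline to

$$G(z)=\exp\big(-z^{-1/\sqrt b}\,e^{-z/b}\big),\qquad z>0,\tag{15}$$

and take

$$\alpha(x)=y^{1/\sqrt b}\exp\Big\{\frac yb-\gamma-\frac{\pi^2b^{3/2}}{12(y+\sqrt b)^2}\Big\},\qquad y=\max(x,b^3).\tag{16}$$

The law (15) is a modified Fréchet distribution (Tablada and Cordeiro, 2017). It narrows the kernel near zero, a familiar device in boundary correction (see Dai and Sperlich, 2010). The last term in (16) removes the resulting leading error in the mean. Unlike GE2, the estimator needs no inverse digamma function.

For a general generator, put $\delta=\sqrt b$ and $y=\max(x,b^3)$, and define

$$T(z)=\frac{z+\delta\log z}b,\qquad\beta(z)=\frac1{T'(z)}=\frac{bz}{z+\delta},\qquad s(x)=T(y)-\frac{\sigma^2}2\beta'(y).\tag{17}$$

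For the Gumbel generator this gives (15)–(16), after the factor $e^{-\gamma}$ is moved into the exponent.

**Theorem 3.2.** *Assume (K1). As $b\to0$, the $k$-generated KDE defined by (17) satisfies*

$$\mathrm{MISE}(\widehat f;f)\le\frac{\sigma^4b^4}4\int_0^\infty f''^2+\frac\rho{nb}+o\Big(b^4+\frac1{nb}\Big),$$

*uniformly over $f\in\mathcal F(L)$. For the kernel (15)–(16), the leading terms are exactly (2).*

*Proof.* On each unit interval, $f$ has integral at most one, and it differs from an affine function by at most $\sqrt L$ in value and in slope. Thus $\|f\|_\infty$ and $\|f'\|_\infty$ are bounded in terms of $L$.

We have $0<\beta\le b$, $0<\beta'\le\delta$, $\beta''<0$ and $\beta(z)/(z+\delta)\le\delta$. Since $Q'=\beta\circ Q$, both $\log Q'$ and $\log(Q+\delta)$ are Lipschitz with constant $\delta$. Further differentiation gives

$$Q''=(\beta\beta')\circ Q,\qquad|Q'''|=|\beta(\beta'^2+\beta\beta'')|\circ Q\le\frac{2b^3\delta}{(Q+\delta)^3}.$$

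Put $d=\sigma^2\beta'(y)/2$ and $d_0=\sigma^2\delta/2$. Then $0<d\le d_0$ and $Z_x=Q(T(y)+W-d)$.

For $x\le b^3$, the absolute bias is at most $\|f'\|_\infty\mathbb E|Z_x-x|=O(b)$. These points contribute $O(b^5)$ to the integrated squared bias.

For $x>b^3$, expand $Q$ about $T(x)$. The Lipschitz bounds and the exponential moment of $W$ control the remainder, and

$$\mathbb EZ_x-x=-d\beta(x)+\frac12\beta(x)\beta'(x)(\sigma^2+d^2)+O\Big(\frac{b^3\delta}{(x+\delta)^3}\Big)=O\Big(\frac{b^3\delta}{(x+\delta)^3}\Big).$$

The square of this has integral $O(b^6\delta^{-3})=o(b^4)$. Hence the term $f'(x)(\mathbb EZ_x-x)$ in the bias is negligible.

The rest of the bias is $\mathbb E\int_x^{Z_x}(Z_x-z)f''(z)\,dz$. Since $0<Q'\le b$, the difference $Z_x-x$ lies between $0$ and $b(W-d)$. The absolute value of this part is therefore at most $b^2\int D(w)|f''(x+bw)|\,dw$, where $f''$ is extended by zero and

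$$D(w)=\begin{cases}\mathbb E(W-w)_+,&w>0,\\ \mathbb E(w-W+d_0)_+,&w<0.\end{cases}$$

Now $\int D=\frac12\mathbb EW_+^2+\frac12\mathbb E(d_0-W)_+^2\to\sigma^2/2$. Minkowski's inequality gives the stated bias term.

For the variance, the Lipschitz bound on $\log Q'$ gives

$$n\operatorname{Var}\widehat f(x)\le\int k(w)^2\frac{f(Q(s(x)+w))}{Q'(s(x)+w)}\,dw\le\frac{1+\delta/y}b\int k(w)^2e^{\delta(|w|+d_0)}f(Q(s(x)+w))\,dw.$$

As $f$ is bounded, the integral over $x\le b^{1/4}$ is $O(b^{-1}\{b^{1/4}+\delta\log(1/b)\})=o(1/b)$.

For $x>b^{1/4}$, we have $\delta/y\le b^{1/4}$ and $s'(x)\ge T'(x)$. The map $x\mapsto Q(s(x)+w)$ then has derivative at least $e^{-\delta(|w|+d_0)}$. Changing variables and using $\int f=1$, we bound the remaining integral by

$$\frac{1+b^{1/4}}b\int k(w)^2e^{2\delta(|w|+d_0)}\,dw=\frac{\rho+o(1)}b.$$

For the Gumbel law, $\sigma^2=\pi^2/6$ and $\rho=1/4$, which gives (2). ∎

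We now reach the main result.

**Theorem 3.3.** *Assume (K1) and (K2). For every $L>0$,*

$$\lim_{n\to\infty}n^{4/5}\inf_{G,s}\ \sup_{f\in\mathcal F(L)}\mathrm{MISE}(\widehat f;f)=\frac54c_k^{4/5}L^{1/5}.$$

*The infimum is over all non-random absolutely continuous $G$ and measurable $s$. The limit is the same if $G$ must be concentrated on $\mathbb R^+$. For the exponentiated kernels (3), it equals*

$$\frac54\Big(\frac{\pi^4L}{9216}\Big)^{1/5},$$

*and it is attained by (15)–(16) with $b=\{9/(\pi^4Ln)\}^{1/5}$.*

*Proof.* Theorem 3.2 with $b=\{\rho/(\sigma^4Ln)\}^{1/5}$ gives the upper bound.

For the lower bound, take a sequence of estimators along which $n^{4/5}$ times the maximal MISE converges to a finite limit. We check the hypothesis of Theorem 2.3. Let $f\in\mathcal D$, and choose $f_0\in\mathcal D$ with $\int f_0''^2<L$. For small $\eta>0$, the density $f_1=(1-\eta)f_0+\eta f$ belongs to $\mathcal F(L)$. By linearity, the integrated squared bias at $f$ is $O(n^{-4/5})$. Also,

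$$\iint K_x(z)^2f(z)\,dz\,dx\le\eta^{-1}\iint K_x(z)^2f_1(z)\,dz\,dx=O(n^{1/5}),$$

so the same holds for the integrated variance.

Theorem 2.3 therefore applies. It remains to show that, for any $\mu,v\in L^2_{\rm loc}(\mathbb R^+)$ with $v>0$,

$$\sup_{f\in\mathcal D\cap\mathcal F(L)}\mathcal A_{\mu,v}(f)\ge\frac54c_k^{4/5}L^{1/5}.\tag{18}$$

Fix $0<\eta<\sqrt L/2$. By dilation, choose $f_0\in\mathcal D$ with $\|f_0''\|_2\le\eta$ which is positive exactly on an open interval $J$. Let $V_*$ be the essential supremum of $v$ on $J$. For $0<V<V_*$, there is $\zeta\in C_c^\infty(J)$ with $\int\zeta^2=1$ and $\int v^2\zeta^2>V^2$. Put

$$f_\omega(x)=f_0(x)+A\omega^{-3}\frac d{dx}\{\zeta(x)\sin\omega x\},\qquad A=\sqrt2(\sqrt L-2\eta).$$

As $\omega\to\infty$, we have $f_\omega\to f_0$ in $C^1$ and $f_\omega''=f_0''-A\zeta\cos\omega x+O(1/\omega)$ uniformly. Thus $f_\omega\in\mathcal D\cap\mathcal F(L)$ for large $\omega$. By the Riemann–Lebesgue lemma,

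$$\liminf_{\omega\to\infty}\mathcal A_{\mu,v}(f_\omega)\ge\frac14(\sqrt L-2\eta)^2V^2+\frac{c_k}{\sqrt{V_*}}.$$

Let $V\uparrow V_*$. Whatever the value of $V_*\in(0,\infty]$, the resulting bound is at least $\frac54c_k^{4/5}(\sqrt L-2\eta)^{2/5}$. Letting $\eta\to0$ proves (18). ∎

**Remark 3.4.** Theorem 3.3 applies to every row of Table 1. For the same maximal MISE, the best exponentiated KDE asymptotically needs $\pi^{3/2}/(2\sqrt6)\approx1.137$ times as many observations as the normal-generated KDE defined by (17). The latter also has an elementary density.

## 4 Smooth and oscillating baselines

The two examples in this section use baselines on $\mathbb R$ and rest on one expansion. Assume (K1) and put $h=n^{-1/5}$. Suppose that $Q_n\in C^1(\mathbb R)$ satisfies $h/C\le Q_n'\le Ch$. For a bounded measurable $\mu$, define $s_n(x)$ by $\mathbb EZ_x=x+h^2\mu(x)$. Then, for $f\in\mathcal D$,

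$$n^{4/5}\,\mathrm{MISE}(\widehat f_n;f)=\int_0^\infty\Big(\mu f'+\frac{\operatorname{Var}Z_x}{2h^2}f''\Big)^2dx+h\int_0^\infty f(x)\|K_x\|_2^2\,dx+o(1).\tag{19}$$

To see this, note that $|Z_x-x|\le C'h(1+|W|)$ and $\|K_x\|_\infty\le C'/h$. Taylor's formula gives the bias with a uniform error $O(h^3)$, and it gives $\int K_x^2f=f(x)\|K_x\|_2^2+O(1)$. At distance $r\ge1$ from the support of $f$, both $\mathbb Ef(Z_x)$ and $h\int K_x^2f$ are $O(e^{-cr/h})$. Integration proves (19).

**Proposition 4.1.** *Assume (K1). Let $\mu$ be bounded and measurable, and let $v$ be continuous on $\mathbb R$ and bounded away from zero and infinity. Then some sequence of $k$-generated KDEs satisfies $n^{4/5}\,\mathrm{MISE}(\widehat f_n;f)\to\mathcal A_{\mu,v}(f)$ for every $f\in\mathcal D$.*

*Proof.* Take $T_n(z)=(\sigma/h)\int_0^zv^{-1/2}$, with $s_n$ as above. For each $x$ and $w$, we have $Q_n'(s_n(x)+w)/h\to\sqrt{v(x)}/\sigma$, and this ratio is bounded away from zero and infinity. Hence $h^{-2}\operatorname{Var}Z_x\to v(x)$ and $h\|K_x\|_2^2\to c_k/\sqrt{v(x)}$ boundedly. Now use (19). ∎

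Thus (11) is sharp. Without (K2), it can fail.

**Proposition 4.2.** *There are a density $k$ satisfying (K1), a sequence of $k$-generated KDEs and a constant $0<c_*<c_k$ such that*

$$n^{4/5}\,\mathrm{MISE}(\widehat f_n;f)\to\frac14\int_0^\infty f''^2+c_*\qquad\text{for every }f\in\mathcal D.$$

*The conclusion of Theorem 2.3 is false for this sequence.*

*Proof.* Let $k$ be the equal mixture of $N(-1,\eta^2)$ and $N(1,\eta^2)$. For $0<a<1$, put $Q(u)=u+(a/3)\sin3u$ and $q=Q'$. The associated functions $M(s)-s$, $S(s)$ and $R(s)$ are continuous and periodic. Write $\langle\cdot\rangle$ for the average over a period in $s$.

Take $\mu=0$ and $Q_n=\lambda hQ$, where $\lambda=\langle S^4M'\rangle^{-1/4}$. Since $M(s_n(x))=x/(\lambda h)$, periodic averaging in (19) gives the stated limit, with

$$c_*=\langle S^4M'\rangle^{1/4}\langle RM'\rangle.$$

As $\eta\to0$, we have $\sigma\to1$, and both $k$ and $k^2/\rho$ converge weakly to the uniform law on $\{-1,1\}$. Therefore, uniformly in $s$,

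$$S\to1+\frac a3\sin3\,\cos3s,\qquad M'\to1+a\cos3\,\cos3s,\qquad\frac R\rho\to\frac1{2q(s+1)}+\frac1{2q(s-1)}.$$

The limits of $\langle S^4M'\rangle$ and $\langle RM'\rangle/\rho$ are, respectively,

$$1+\frac{a^2}3(\sin^23+\sin6)+O(a^3)\qquad\text{and}\qquad1+\frac{a^2}2\sin^23+O(a^3).$$

It follows that

$$\lim_{\eta\to0}(c_*/c_k)^4=1+\frac{a^2}3(7\sin^23+\sin6)+O(a^3).$$

Since $7\sin^23<0.14$ and $\sin6<-0.27$, choosing first $a$ and then $\eta$ small gives $c_*<c_k$.

Finally, take $L=c_*$. For $f\in\mathcal D\cap\mathcal F(L)$, the limiting risk is at most $\frac54c_*<\frac54c_k^{4/5}L^{1/5}$. The proof of (18) did not use (K2), so (11) cannot hold for any $\mu$ and $v$. ∎

## 5 Concluding remarks

The approximate MISE found by Craig and Barreto-Souza marks the exact asymptotic limit of what exponentiated kernels can achieve over $\mathcal F(L)$. The exponential baseline misses this limit at the origin, and the elementary baseline (15) attains it. No other non-random baseline or exponent gives a smaller constant. A further gain requires a different way of introducing the parameter, such as the Marshall–Olkin or transformed normal construction.

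Our lower bounds do not cover baselines or exponents estimated from the data, and we have not studied finite-sample performance. We also do not know the weakest condition that can replace (K2). Finally, the GE and gamma kernels are both one-parameter exponential families. It would be interesting to know whether the normal constant is optimal over that larger class.
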